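# The NRMIL Conjugate Gradient Method with Exact Line Search Beats the Worst Case of Steepest Descent on Ill-Conditioned Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NRMIL method of Huang, Gao and Zhang is a spectral conjugate gradient method for which global convergence is known. This paper asks whether it is provably faster than steepest descent. We use exact line search on smooth strongly convex functions and compare worst-case rates as the condition number $\kappa$ tends to infinity. In this setting the worst-case error of steepest descent decays like $\exp(-(4+o(1))k/\kappa)$. We prove that NRMIL is faster by a factor of at least $9/8$, uniformly in the dimension. In dimension $n\ge2$ the factor is at most $4\cos(\pi/7)-1=2.6038\ldots$, and for $n=2$ it equals this number. Deleting the angle-dependent term from the numerator of the conjugate parameter raises the factor for $n=2$ to $2+\sqrt5$. The exact factor for $n\ge3$ is not determined.

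**Key words:** spectral conjugate gradient method; steepest descent method; exact line search; strong convexity; worst-case convergence rate

We study the problem
$$\min f(x),\quad x\in\mathbf R^n, \tag{1}$$
where $f$ is $m$-strongly convex and its gradient is $L$-Lipschitz. Write $\kappa=L/m$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $f^*$ be the minimum value. A spectral conjugate gradient (CG) method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}. \tag{2}$$

Rivaie et al[1] introduced the RMIL parameter $g_k^{\rm T}(g_k-g_{k-1})/\|d_{k-1}\|^2$, and Dai[2] later corrected its convergence analysis. Huang, Gao and Zhang[3] combined its denominator with a numerator in the style of Wei et al[4]. Their NRMIL method takes
$$\beta_k=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^{\rm T}g_{k-1}|}{\mu|g_k^{\rm T}d_{k-1}|+\|d_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^{\rm T}d_{k-1}}{\|g_k\|^2},\qquad \mu>1. \tag{3}$$
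They proved $\liminf\|g_k\|=0$ under Armijo and Wolfe line searches, but gave no rate.

The natural benchmark is steepest descent with exact line search. De Klerk et al[5] proved that its worst-case factor per step for $f_k-f^*$ is exactly
$$\left(\frac{\kappa-1}{\kappa+1}\right)^2=\exp\left(-\frac{4+o(1)}{\kappa}\right). \tag{4}$$
Das Gupta et al[6] obtained the best bounds we know for the PRP and FR methods with exact line search. These bounds do not improve on (4), and their examples show that over a few iterations neither method does better than steepest descent. Better guarantees are available with additional ingredients. Karimi and Vavasis[7] accelerate nonlinear CG by inserting accelerated gradient steps. Hernanz[8] showed that the heavy-ball method, optimally tuned using $m$ and $L$, is asymptotically four times faster than gradient descent.

NRMIL uses no restarts, no auxiliary steps and no knowledge of $m$ or $L$. We show that, with exact line search and large $\kappa$, it nevertheless improves on (4) for every function in (1). To our knowledge, no such guarantee has been published for a formula of this kind. For $n=2$ we also find the exact gain, which is
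$$R_*=4\cos\frac{\pi}{7}-1=2.60387\ldots,\qquad\text{the root greater than 1 of }\ (R-1)(R+1)^2=8R. \tag{5}$$

The idea is as follows. While $f$ decreases slowly, all gradients have a large component along one fixed direction. The denominator $\|d_{k-1}\|^2$ then prevents the momentum from staying close to either zero or its FR value. This forces the gradient to change, on average, by more than it does in the zigzag of steepest descent, and each such change decreases $f$.

## 1 NRMIL method with exact line search and its basic properties

The method considered here is the following.

**Step 0:** Choose $x_0\in\mathbf R^n$ and set $k=0$.

**Step 1:** If $g_k=0$, stop and let all later iterates equal $x_k$. Otherwise form $d_k$ from (2) and (3).

**Step 2:** Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$ over $\alpha$.

**Step 3:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

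Since $g_{k+1}^{\rm T}d_k=0$, we have $\theta_k=1$, and $\mu$ drops out. Put $q_k=-d_k$ and
$$G_k=\|g_k\|^2,\qquad E_k=\|g_{k+1}-g_k\|^2,\qquad v_k=\frac{\|q_k\|^2}{G_k^2},\qquad u_k=-\frac{g_k^{\rm T}g_{k+1}}{\|g_k\|\|g_{k+1}\|}.$$
Let $c_k,s_k,t_k$ be the cosine, sine and tangent of the angle between $g_k$ and $q_k$. From $g_k^{\rm T}q_k=G_k$ we get $c_k^2=1/(G_kv_k)$. With $\gamma_k=1-|u_k|$ and $\tau_k=\gamma_kc_k^2$, the recurrence becomes
$$\frac{q_{k+1}}{G_{k+1}}=\frac{g_{k+1}}{G_{k+1}}+\tau_k\frac{q_k}{G_k}. \tag{6}$$
The two terms on the right are orthogonal, so
$$v_{k+1}=\frac1{G_{k+1}}+\tau_k^2v_k,\qquad s_{k+1}^2=\frac{\tau_k^2v_k}{v_{k+1}},\qquad t_{k+1}=\gamma_kc_k\frac{\|g_{k+1}\|}{\|g_k\|}. \tag{7}$$
The first identity is a form of the recursion used in [3]. Since $g_{k+1}\perp q_k$, we have $|u_k|\le s_k$, with equality when $n=2$. Hence
$$1-s_k\le\gamma_k\le1,\qquad \tfrac12c_k^4\le\tau_k\le c_k^2. \tag{8}$$

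**Lemma 1** Let $f$ be convex with $L$-Lipschitz gradient. As long as the gradients involved are nonzero,

(i) $f_k-f_{k+1}\ge E_k/(2L)$ and $E_k\ge1/v_k$;

(ii) $G_{k+1}\le4E_k+2E_{k+1}$;

(iii) $E_k\ge\dfrac4{5v_k}+\tau_kG_{k+1}$.

**Proof** (i) By [9, Theorem 2.1.5], $f_k\ge f_{k+1}+g_{k+1}^{\rm T}(x_k-x_{k+1})+E_k/(2L)$, and the inner product vanishes. The second bound is the Cauchy–Schwarz inequality applied to $(g_k-g_{k+1})^{\rm T}q_k=G_k$.

(ii) If $t_{k+1}\le1$, then $G_{k+1}=(1+t_{k+1}^2)/v_{k+1}\le2E_{k+1}$. If $t_{k+1}>1$, then (7) gives $\|g_k\|<c_k\|g_{k+1}\|$, so $E_k\ge(1-c_k)^2G_{k+1}$. We also have $E_k\ge(1-u_k^2)G_{k+1}\ge c_k^2G_{k+1}$. Thus $E_k\ge G_{k+1}/4$.

(iii) Put $a=|u_k|$, so that $c_k^2\le1-a^2$. Then
$$E_k-\tfrac45c_k^2G_k-\tau_kG_{k+1}\ge\tfrac15(1+4a^2)G_k-2a\sqrt{G_kG_{k+1}}+(a+a^2-a^3)G_{k+1}.$$
The right side is nonnegative, because
$$\tfrac15(1+4a^2)(a+a^2-a^3)-a^2=\tfrac15a(1-2a)^2(1-a^2)\ge0.\qquad\square$$

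## 2 The convergence rate of NRMIL method

The rate is proved under two assumptions.

**Assumption 1** The function $f-\frac m2\|\cdot\|^2$ is convex for some $m>0$.

**Assumption 2** The gradient of $f$ is $L$-Lipschitz on $\mathbf R^n$.

We first analyze stretches of the iteration on which progress is slow. Consider $N+1$ consecutive iterates, renumbered $x_0,\ldots,x_N$, on a convex function with $1$-Lipschitz gradient. After renumbering, $q_0$ need not equal $g_0$. We call these iterates a *valley segment* if, for some unit vector $e$,
$$e^{\rm T}g_k\ge1\quad(0\le k\le N), \tag{9}$$
$$f_0-f_N\le9N. \tag{10}$$
In a valley segment $G_k\ge1$, and Lemma 1 gives
$$\sum_{k=0}^{N-1}E_k\le18N,\qquad\sum_{k=1}^{N-1}G_k\le108N. \tag{11}$$
In Lemmas 2–4, $N$ is large and $C$ denotes absolute constants. The symbols $O$ and $o$ are uniform over all valley segments of length $N$, whatever the dimension.

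**Lemma 2** In a valley segment, $v_k,c_k,s_k\ge N^{-C}$ for $2\le k<N$. Moreover, there is $k_0$ with $2\le k_0\le C\ln N$ such that, for $k_0\le k<N$,
$$\frac{e^{\rm T}q_k}{G_k}\ge v_k,\qquad v_k+\frac1{G_{k+1}}\le1. \tag{12}$$

**Proof** For $1\le k<N$, (7) and (8) give $v_k\le1/G_k+1/G_{k-1}\le2$. Lemma 1(i) and (11) give $v_k\ge1/(18N)$ and $c_k^2\ge1/(216N)$. By (8) and (7), the numbers $\tau_k$, $s_k$ and $1-\tau_k\ge s_k^2$ are therefore at least $N^{-C}$ for $2\le k<N$.

Put $\eta_k=e^{\rm T}q_k/G_k-v_k$. From (6), (7) and (9),
$$\eta_{k+1}\ge\tau_k\eta_k+\tau_k(1-\tau_k)v_k.$$
Since $\eta_1\ge-\sqrt{v_1}-v_1>-4$, it follows that $\eta_{k+1}\ge-4\Pi_k+N^{-C}$ for $2\le k<N$, where $\Pi_k=\tau_1\cdots\tau_k$. By (7) and (8),
$$\Pi_k^2\le\frac{v_k}{v_1}\prod_{j=2}^ks_j^2,\qquad \Pi_k\le\prod_{j=2}^k(1-s_j^2).$$
Multiplying these gives $\Pi_k^3\le36N\,4^{1-k}$. Hence $\eta_k\ge0$ once $k\ge C\ln N$, which is the first inequality of (12).

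The second is Bessel's inequality for $e$ and the orthogonal vectors $q_k,g_{k+1}$. Indeed, $e^{\rm T}q_k/\|q_k\|\ge\sqrt{v_k}$ and $e^{\rm T}g_{k+1}/\|g_{k+1}\|\ge1/\sqrt{G_{k+1}}$. $\square$

In particular, for $k_0\le k<N$,
$$v_k\le1,\qquad E_k\ge1,\qquad c_k\ge1/\|g_k\|,\qquad\|q_k\|\le G_k,\qquad e^{\rm T}q_k\ge1. \tag{13}$$

**Lemma 3** In a valley segment in any dimension, $\sum_{k<N}E_k\ge\frac92N-O(\ln N)$.

**Proof** For $k_0<k<N$, put $X=X_k=\tau_{k-1}G_k$ and $w=w_k=X_kv_{k-1}$. Then $0<w\le X\le G_k$ and $\|q_k\|^2=G_k+Xw$. For $\xi\ge1$, consider the vector
$$g_{k+1}-g_k+\xi q_k=g_{k+1}+(\xi-1)g_k+\xi X\frac{q_{k-1}}{G_{k-1}}.$$
By (9) and (12), its component along $e$ is at least $\xi(1+w)$. Its squared norm is $E_k-2\xi G_k+\xi^2(G_k+Xw)$. Therefore
$$E_k\ge\xi(2-\xi)G_k+\xi^2\left[(1+w)^2-Xw\right]\qquad(\xi\ge1). \tag{14}$$

Say that $k$ is of *type A* if $E_k<5$ and $X_k\ge1$, and of *type B* if $E_k<5$ and $X_k<1$. In both cases, (14) with $\xi=2$ gives
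$$(1+w)^2-Xw<\frac54,\qquad\text{that is,}\qquad X>w+2-\frac1{4w}. \tag{15}$$

Firstly, we show that $S:=E_{k-1}+E_k\ge19/2$ if $k$ is of type A. Lemma 1(iii) says that $E_{k-1}\ge X\left(1+\frac4{5w}\right)$. Adding (14) and using $G_k\ge X$, we obtain for $1\le\xi\le2$
$$S\ge\xi^2(1+w)^2+X\left[1+\frac4{5w}+2\xi-\xi^2(1+w)\right]. \tag{16}$$
There are four cases.

1) Let $w\le0.2$ and take $\xi=2$. The bracket is positive and $X\ge1$, so $S\ge5+4w+\frac4{5w}\ge9.8$.

2) Let $0.2\le w\le0.55$ and take $\xi=2$. The bracket is still positive, so (15) gives
$$S\ge7.8+w+\frac{27}{20w}-\frac1{5w^2}.$$
The sum of the last two terms is concave in $1/w$ and is at least $1.75$ at both endpoints. Hence $S\ge9.55$.

3) Let $0.55\le w\le2.1$ and take $\xi=3.1/(1+w)$. The bracket equals $\left(1.8+w+\frac4{5w}-3.41\right)/(1+w)$, which is positive because $w+\frac4{5w}\ge2\sqrt{0.8}$. Hence $S\ge3.1^2=9.61$.

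4) Let $w\ge2.1$. If $X\ge8$, then Lemma 1(iii) and (13) give $S\ge X+0.8+1\ge9.8$. If $X<8$, take $\xi=1$. The right side of (16) is affine in $X$, so its values at $X=0$ and $X=8$ give
$$S\ge\min\left\{(1+w)^2,\ (w-3)^2+8+\frac{32}{5w}\right\}\ge9.6.$$
Here the second entry is at least $9.6$ for $w\le4$ and is increasing for $w\ge4$.

Secondly, let $k$ be of type B. Then $(1+w)^2-Xw>1+w+w^2$. So (14) with $\xi=2$ gives $E_k>4$, and (15) gives $w_k<0.21$. Taking $\xi=3/2$ in (14) gives $G_k<11/3$. Also $t_k^2=Xw/G_k<0.21$, whence $s_k<5/12$ and $\gamma_k>7/12$. By (12) and $v_k\ge1/G_k$, we have $G_{k+1}\ge G_k/(G_k-1)$. Thus
$$w_{k+1}=\gamma_k\frac{G_{k+1}}{G_k}\ge\frac{\gamma_k}{G_k-1}>\frac7{32}>0.21.$$
Consequently, two consecutive indices cannot both be of type B.

Finally, divide the indices into blocks, working downward from $N-1$. If $k$ is the largest index not yet used, take

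- $\{k\}$ if $E_k\ge5$;
- $\{k-1,k\}$ if $k$ is of type A, with sum at least $19/2$;
- $\{k-1,k\}$ if $k$ is of type B and $E_{k-1}\ge5$, with sum at least $9$;
- $\{k-2,k-1,k\}$ if $k$ is of type B and $k-1$ is of type A, with sum at least $27/2$.

Each block has mean at least $9/2$, and at most $k_0+3$ indices remain. $\square$

**Lemma 4** In a valley segment in $\mathbf R^2$, $\sum_{k<N}E_k\ge4R_*N-o(N)$.

**Proof** We use only the steps $k\in I=\{k_0,\ldots,N-2\}$. For these, $|u_k|=s_k>0$. Call step $k$ *obtuse* if $u_k>0$ and *acute* otherwise. Call $k$ a *turn* if step $k-1$ is obtuse and step $k$ is acute. Parts 1)–3) show that only $o(N)$ steps are acute, and part 4) deduces the lemma. Let $K\ge2$ be arbitrary.

1) *Bounds on displacements.* Let step $j$ be obtuse, let $k_0\le i\le j$, and put $z=x_i-x_j$ and $D=f_i-f_{j+1}$. Convexity and $g_{j+1}\perp x_j-x_{j+1}$ give
$$g_j^{\rm T}z\le D,\qquad g_{j+1}^{\rm T}z\le D.$$
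By (9) and $g_j^{\rm T}g_{j+1}<0$, the components of $g_j$ and $g_{j+1}$ perpendicular to $e$ have product less than $-1$. Hence $e$ is a combination of $g_j$ and $g_{j+1}$ with nonnegative coefficients of sum at most $1$. Together with (13), this gives
$$\sum_{k=i}^{j-1}\alpha_k\le e^{\rm T}z\le D. \tag{17}$$
If also $\|g_j\|,\|g_{j+1}\|\le K$, the two perpendicular components have opposite signs and moduli greater than $1/K$. Since $e^{\rm T}z\ge0$, the perpendicular component of $z$ then has modulus at most $KD$. Thus
$$\|z\|\le(1+K)D. \tag{18}$$

2) *Geometry of acute steps.* If step $k$ is acute, then $g_{k+1}^{\rm T}q_k=0$ and (6) imply $g_{k+1}^{\rm T}q_{k-1}<0$. Since $g_{k-1}^{\rm T}q_{k-1}>0$ and $q_{k-1}\perp g_k$, the vectors $g_{k-1}$ and $g_{k+1}$ lie on opposite sides of the line spanned by $g_k$. So an acute step rotates the gradient in the same sense as the preceding step. The angle of rotation is $\arcsin c_k\ge1/\|g_k\|$. All gradients lie in one open half-plane. Therefore a run of consecutive acute steps contains at most $\pi K$ indices with $\|g_k\|\le K$.

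At a turn $k$, the same facts give $g_k=\lambda_1g_{k-1}+\lambda_2g_{k+1}$ with $\lambda_1,\lambda_2>0$. Taking inner products with $q_k$ and with $q_{k-1}$, we find
$$G_k=\lambda_1(g_{k-1}^{\rm T}g_k+\tau_{k-1}G_k)\le\lambda_1G_k,\qquad\lambda_1G_{k-1}\le\lambda_2\|g_{k+1}\|\|q_{k-1}\|.$$
Hence, by (13),
$$\lambda_1\ge1,\qquad\lambda_2\ge1/\|g_{k+1}\|. \tag{19}$$

3) *Counting acute steps.* Call a turn $k$ *good* if $\|g_{k-1}\|$, $\|g_k\|$, $\|g_{k+1}\|$, $\alpha_{k-1}$ and $f_k-f_{k+1}$ are all at most $K$. Apply (10), (11), and (17) with $i=k_0$ and $j$ the last obtuse step. They show that at most $CN/K+1$ turns are not good.

Let $k<l$ be good turns with $\|g_k-g_l\|\le1/(2K(K+1))$, and put $z=x_k-x_l$ and $D=f_k-f_l$. By (18) with $j=l-1$, and by (13), $\|z\|\le(1+K)D+K^3$. Convexity gives $g_l^{\rm T}z\le D$, so
$$g_k^{\rm T}z\le D+\frac D{2K}+K.$$
Convexity also gives
$$g_{k-1}^{\rm T}z\ge f_{k-1}-f_l-\alpha_{k-1}G_{k-1}\ge D-K^3,\qquad g_{k+1}^{\rm T}z\ge f_{k+1}-f_l\ge D-K^3.$$
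If $D>K^3$, then (19) yields $g_k^{\rm T}z\ge(1+1/K)(D-K^3)$. Comparing the two bounds on $g_k^{\rm T}z$, we conclude in all cases that $D\le6K^4$. Each step decreases $f$ by at least $1/2$, so $l-k\le12K^4$.

The disc of radius $K$ is covered by finitely many sets of diameter $1/(2K(K+1))$. Hence the number of good turns is bounded in terms of $K$ alone. Since $K$ is arbitrary, there are $o(N)$ turns, and therefore $o(N)$ maximal runs of acute steps. By part 2) and (11), the set $J$ of acute steps satisfies $|J|\le108N/K^2+\pi K\cdot o(N)$ for each fixed $K$. Thus $|J|=o(N)$.

4) *Summation.* Put
$$R_k=\frac{1+s_k}{1-s_k},\qquad\Phi(R)=\ln\frac{(R-1)(R+1)^2}{8R}\quad(R>1).$$
The function $\Phi$ is increasing and concave, with $\Phi(R_*)=0$. Since $\gamma_k=1-s_k$, (7) gives
$$\Phi(R_k)=\ln\frac{t_k}{\gamma_kc_k}=\ln\frac{t_k}{\|g_k\|}-\ln\frac{t_{k+1}}{\|g_{k+1}\|}.$$
By Lemma 2 and (11), $\sum_{k\in I}\Phi(R_k)=O(\ln N)$.

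For an obtuse step, (9) gives
$$2(1-s_k)=\left\|\frac{g_k}{\|g_k\|}+\frac{g_{k+1}}{\|g_{k+1}\|}\right\|^2\ge\frac4{\|g_k\|\|g_{k+1}\|}.$$
Using the concavity of $\Phi$, we obtain
$$E_k\ge2(1+s_k)\|g_k\|\|g_{k+1}\|\ge4R_k\ge4R_*+\frac{4\Phi(R_k)}{\Phi'(R_*)}. \tag{20}$$
For an acute step, (8) and (13) give $\Phi(R_k)=\ln(s_k/\tau_k)\le\ln(2G_k^2)$. If $J$ is nonempty, Jensen's inequality and (11) give
$$\sum_{k\in J}\Phi(R_k)\le|J|\ln2+2|J|\ln\frac{108N}{|J|}=o(N).$$
So the sum of $\Phi(R_k)$ over the obtuse steps is at least $-o(N)$. Summing (20) over these steps proves the lemma. $\square$

**Theorem 1** For every $\varepsilon>0$ there is a number $\kappa_0$, independent of $n$, with the following property. If Assumptions 1 and 2 hold with $\kappa=L/m\ge\kappa_0$, then NRMIL with exact line search satisfies
$$f_k-f^*\le2\exp\left(-\frac{(\Lambda-\varepsilon)k}{\kappa}\right)(f_0-f^*) \tag{21}$$
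for every $x_0$ and every $k$, with $\Lambda=9/2$. If $n=2$, then (21) holds with $\Lambda=4R_*=10.4155\ldots$

**Proof** We may assume that $\varepsilon<1$, that the minimizer is $0$ and that $f^*=0$. By Lemmas 1(i), 3 and 4, we can fix $N=N(\varepsilon)$ such that, with $M=N+2$, every valley segment of length $N$ satisfies
$$f_0-f_N\ge\tfrac12(\Lambda-\tfrac\varepsilon2)M. \tag{22}$$
We also take $N$ so large that $9N\ge\Lambda M/2$, which is possible because $\Lambda<18$. Then (22) follows from (9) alone, whether or not (10) holds.

Let $\kappa>18M$ and $f_j>0$. We claim that, if $\kappa$ is large in terms of $\varepsilon$,
$$D:=f_j-f_{j+M}\ge(\Lambda-\varepsilon)Mf_j/\kappa. \tag{23}$$
We may suppose that $D\le18Mf_j/\kappa$. Then $f_{j+M}>0$, so the method has not stopped.

Let $j<k<j+M$. Lemma 1 gives $G_k\le8LD$. Strong convexity and exact line search give $f_i-f_{i+1}\ge\frac m2\|x_i-x_{i+1}\|^2$, so $\|x_k-x_j\|^2\le2MD/m$. Also $\|x_j\|^2\le2f_j/m$. Hence each of the quantities
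$$f_j-f_k,\qquad|g_k^{\rm T}(x_k-x_j)|,\qquad m\|x_j\|\|x_k-x_j\|$$
is at most $CM^{3/2}\kappa^{-1/2}f_j$.

Strong convexity gives $g_k^{\rm T}x_k\ge f_k+\frac m2\|x_k\|^2$. Combining this with the three estimates, and putting $\delta=3CM^{3/2}\kappa^{-1/2}$, we get for large $\kappa$
$$g_k^{\rm T}x_j\ge(1-\delta)f_j+\frac m2\|x_j\|^2\ge\sigma\|x_j\|,\qquad\sigma^2=2m(1-\delta)f_j.$$

The method is invariant under the rescaling $\tilde f(x)=L\sigma^{-2}f(\sigma x/L)$. The function $\tilde f$ has $1$-Lipschitz gradient, and the rescaled iterates with indices $j+1,\ldots,j+N+1$ satisfy (9) with $e=x_j/\|x_j\|$. By (22),
$$D\ge\frac{\sigma^2}{2L}\left(\Lambda-\frac\varepsilon2\right)M=(1-\delta)\left(\Lambda-\frac\varepsilon2\right)\frac{Mf_j}{\kappa}.$$
This proves (23). Since $f_k$ is nonincreasing, repeated use of (23) gives $f_k\le\exp(-(\Lambda-\varepsilon)(k-M)/\kappa)f_0$. This implies (21) when $\kappa\ge18M/\ln2$. $\square$

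## 3 Worst-case examples and comparison

This section shows that the constant $4R_*$ is sharp. The example is a zigzag at a constant angle, like that of [5, Example 5.2] but tilted toward the minimizer. On a two-dimensional quadratic, NRMIL terminates in two steps. We therefore modify the function away from the zigzag so that the first step enters it.

**Theorem 2** Let $n\ge2$ and let $\kappa$ be sufficiently large. Let $R\in(1,\kappa)$ be the unique solution of
$$\exp\Phi(R)=\frac{\kappa-R}{\kappa+R}=:\rho. \tag{24}$$
There are a function satisfying Assumptions 1 and 2 with $L/m=\kappa$, and a point $x_0$, for which NRMIL with exact line search gives
$$f_k-f^*\ge\tfrac12\rho^{2k}(f_0-f^*)\qquad\text{for all }k.$$
As $\kappa\to\infty$, $R\to R_*$ and $\rho^2=\exp(-(4R_*+o(1))/\kappa)$.

**Proof** The left side of (24) increases from $0$ and the right side decreases to $0$. So $R$ is unique, $R<R_*$, and $R\to R_*$. It suffices to treat $n=2$, since further coordinates can be added with the term $\frac m2\|\cdot\|^2$.

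Take $m=1/(\kappa-1)$ and $L=1+m$. Put $b=\sqrt R$, $p=(R+1)/2$ and $s=(R-1)/(R+1)$, and define
$$\bar x_k=\rho^k\left(\frac1m,\frac{(-1)^kb}L\right),\qquad\bar g_k=\rho^k\left(1,(-1)^kb\right),\qquad\bar q_k=p\rho^k\left(1,\frac{(-1)^k}b\right).$$
Direct substitution gives
$$\bar g_{k+1}^{\rm T}\bar q_k=0,\qquad\bar q_{k+1}=\bar g_{k+1}+\rho s\,\bar q_k,$$
and shows that $\bar x_k-\bar x_{k+1}$ is a positive multiple of $\bar q_k$. For these vectors $u_k=s_k=s$, so (3) gives $\beta_{k+1}=\rho^2(1-s)(1-s^2)$. By (24), this equals $\rho s$.

Next put $g_0=\bar q_0/(1-s)=p^2(1,1/b)$, $x_0=\bar x_1+2g_0$ and $h=g_0-mx_0$. With superscripts denoting coordinates, define
$$\psi(y)=\max\left\{b|y^{(2)}|,\ h^{\rm T}y-h^{(1)}\rho/m\right\},$$
$$f(x)=\frac m2\|x\|^2+\min_y\left\{\psi(y)+\frac12\|x-y\|^2\right\}.$$
The second term of $f$ is the Moreau envelope[10] of $\psi$. It is convex with $1$-Lipschitz gradient, and its gradient at $x$ is the unique $\zeta$ with $\zeta\in\partial\psi(x-\zeta)$. Hence Assumptions 1 and 2 hold.

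As $\kappa\to\infty$, $h$ tends to $(p^2-1,p^2/b)$ evaluated at $R=R_*$. So $h^{(1)}>0$ for large $\kappa$, and $f^*=f(0)=0$. We now check the gradients.

For $k\ge1$, the second entry of the maximum is nonpositive at $(\bar x_k^{(1)},0)$, and $|\bar x_k^{(2)}|\le b$. Thus $\zeta=(0,\bar x_k^{(2)})$ at $\bar x_k$. It follows that $\nabla f(\bar x_k)=\bar g_k$ and $f(\bar x_k)=\rho^{2(k-1)}f(\bar x_1)$.

At $y=x_0-h$, the two entries of the maximum tend to the values at $R=R_*$ of
$$|p^2-R|\approx0.64\qquad\text{and}\qquad p^4-1+p^2(p^2-R)/R\approx10.34.$$
So $\zeta=h$ at $x_0$ for large $\kappa$, and $\nabla f(x_0)=g_0$.

Since $g_0\perp\bar g_1$, the first line search ends at $\bar x_1$. Then $\beta_1=\|\bar g_1\|^2/\|g_0\|^2$, so
$$\beta_1g_0=(1-s)\frac{\|\bar g_1\|^2}{\|\bar q_0\|^2}\bar q_0=\rho s\,\bar q_0.$$
Therefore $q_1=\bar q_1$, and by induction $x_k=\bar x_k$ for all $k\ge1$. Finally, $f_0-f_1\le2\|g_0\|^2=O(1)$, while $f_1\ge\rho^2/(2m)\to\infty$. Hence $f_1\ge f_0/2$ for large $\kappa$. $\square$

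The same argument measures the effect of the second term in the numerator of (3).

**Theorem 3** Let $n=2$, and replace the numerator of $\beta_k$ in (3) by $\|g_k\|^2$. With exact line search, (21) holds for $\kappa\ge\kappa_0(\varepsilon)$ under Assumptions 1 and 2, with $\Lambda=4(2+\sqrt5)$. No larger constant is possible.

**Proof** Now $\gamma_k=1$, and (6)–(8) remain valid. Lemma 1(i), (ii), Lemma 2 and parts 1)–3) of the proof of Lemma 4 use nothing else about $\gamma_k$.

In part 4), $\ln(t_k/(\gamma_kc_k))$ equals $\Phi(R_k)$ for the new function $\Phi(R)=\ln((R^2-1)/(4R))$. This function is increasing and concave, and it vanishes at $2+\sqrt5$. Since $4(2+\sqrt5)<18$, the proof of Theorem 1 applies.

For sharpness, use the new $\Phi$ in (24) and take $g_0=\bar q_0$ in the construction. Then $\beta_{k+1}=\rho^2(1-s^2)=\rho s$, and $h$ tends to $(p-1,p/b)$. The two entries of the maximum at $x_0-h$ tend to $|p-R|\approx1.62$ and $p^2-1+p(p-R)/R\approx4.85$. The rest of the proof of Theorem 2 is unchanged. $\square$

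Tab. 1 compares the best constants $\Lambda$ for which (21) holds for every $\varepsilon>0$ and all sufficiently large $\kappa$.

**Tab. 1 Worst-case constants with exact line search as $\kappa\to\infty$**

| Method | Dimension | $\Lambda$ | Gain over steepest descent |
|---|---|---|---|
| Steepest descent[5] | $n\ge2$ | $4$ | $1$ |
| NRMIL | $n\ge3$ | between $9/2$ and $4R_*$ | between $9/8$ and $2.6038\ldots$ |
| NRMIL | $n=2$ | $4R_*$ | $4\cos(\pi/7)-1=2.6038\ldots$ |
| NRMIL with numerator $\Vert g_k\Vert^2$ | $n=2$ | $4(2+\sqrt5)$ | $2+\sqrt5=4.2360\ldots$ |

## 4 Conclusions

For smooth strongly convex functions with large condition number, NRMIL with exact line search has a strictly better worst-case rate than steepest descent in every dimension $n\ge2$. The gain is a bounded factor. In the plane it tends to exactly $4\cos(\pi/7)-1$, and it would be larger without the angle-dependent term in the numerator.

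Three points are left open. Firstly, for $n\ge3$ we have only the bounds $9/8$ and $R_*$, and we do not know whether the planar zigzag remains the worst case. Secondly, $\kappa_0$ has not been computed, so nothing is claimed for moderate condition numbers. Thirdly, exact line search eliminates $\mu$. The question raised in [3] of how $\mu$ affects the rate concerns inexact line searches and is not settled here.
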